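# Inference in Difference-in-Differences: Can We Do Without Independent Clusters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that exact inference in difference-in-differences (DID) is possible in a short panel with no limit on either spatial or serial correlation, provided that errors are normal and have stationary increments. The test divides the DID estimate by a geometrically discounted root mean square of its pre-treatment placebos. Whenever five or more placebos are available, we give explicit weights for which independent placebos are least favorable at every level up to 5%. The critical value computed under independence therefore gives exact size over the whole class. With ten placebos, the 95% interval is on average at most 21% longer than the one based on the true standard error, whatever the correlations are. The equally weighted test with Student's critical value does not control size. We also give valid critical values for any number of placebos, and show that the cost of robustness vanishes if and only if the horizon is short relative to the pre-treatment period.

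*Keywords:* spatial correlation; serial correlation; placebo tests; finite-sample inference

*JEL Codes:* C12; C21; C22; C23

## 1 Introduction

Since Bertrand, Duflo and Mullainathan (2004), most DID applications have used the cluster-robust variance estimator (CRVE), which accommodates serial correlation by assuming that clusters are independent. Ferman (2022) shows that common shocks which load differently on treated and control units can make the resulting tests over-reject severely. He also explains why the known corrections often fail: they need a distance between units, a limit on serial correlation, or a long panel. For the remaining cases he recommends shortening the time frame and inspecting pre-treatment placebos. These steps can reduce or reveal the distortion, but they do not control size.

We give a test that does. Let $\hat\beta_0$ be the DID estimate, and let $\hat\beta_1,\dots,\hat\beta_n$ be the same estimate computed at successively earlier, untreated dates. The test rejects the null of no effect when

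$$|\hat\beta_0|>c\,\Big(\sum_{k=1}^n w_k\hat\beta_k^2\Big)^{1/2},\qquad w_k\propto q^{k-1}.$$

The placebos carry the same spatial correlation as the estimate, so its source need not be known. The difficulty is that they may be arbitrarily correlated with each other and with the estimate, and a few observations cannot reveal how.

Our main result is that, for suitable $q$, these correlations can be ignored. Among all stationary normal sequences, white noise has the largest rejection probability at every level up to 5%. This holds in finite samples, and the class includes long memory, near unit roots, cycles and non-ergodic processes. The proof reduces the search over covariance matrices to a search over one scalar, which also yields valid critical values for every $n$, $q$ and level.

Section 2 presents the model, earlier work and the main results. Section 3 studies the length of the intervals and the role of the time frame and of the assumptions. Section 4 gives recommendations. Proofs are in the Appendix.

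## 2 The Inference Problem

### 2.1 A DID model with spatial and serial correlation

There are $N$ units, observed at $t=-T_0,\dots,h$. Treated units start treatment at $t=1$, and we condition on the assignment. Potential outcomes are

$$Y_{jt}(0)=\theta_j+\gamma_t+\eta_{jt},\qquad Y_{jt}(1)=Y_{jt}(0)+\beta_{jt}.$$

Let $g_t$ be the mean outcome of the treated units minus that of the controls at date $t$. Given fixed weights $\omega_{-p},\dots,\omega_h$ that sum to zero, define

$$\hat\beta_k=\sum_{t=-p}^{h}\omega_t\,g_{t-kh},\qquad k=0,\dots,n,\quad p+nh\le T_0 .$$

Then $\hat\beta_0$ is the DID estimator, and the placebos $\hat\beta_1,\dots,\hat\beta_n$ use only untreated outcomes. The leading example is the dynamic DID estimator $\hat\beta_0=g_h-g_0$, which has $\lfloor T_0/h\rfloor$ placebos. Let $\beta$ be the corresponding weighted average of expected effects on the treated, and set

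$$X=(X_0,X_1,\dots,X_n)'=(\hat\beta_0-\beta,\hat\beta_1,\dots,\hat\beta_n)'.$$

**Assumption 2.1** (parallel trends and normality). $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and may be singular.

**Assumption 2.2** (stability). For a given $M\ge1$ and each $k=1,\dots,n$,

$$\operatorname{var}(X_0,\dots,X_{n-k})\preceq M^2\operatorname{var}(X_k,\dots,X_n)$$

in the positive semidefinite order.

Suppose that effects are nonrandom and that the vector of increments $(\eta_{jt}-\eta_{j,t-1})_{j\le N}$ is a zero-mean stationary normal process. Then $\Sigma$ is Toeplitz, and both assumptions hold with $M=1$. The covariances across units and across lags are otherwise arbitrary, and there may be a single treated unit. The choice $M=1$ also covers any covariance that shrinks over time in the stated order. A larger $M$ allows volatility to rise.

### 2.2 What existing methods require

Cross-sectional corrections, such as Conley (1999) and Müller and Watson (2022), need a distance between units. Using the time series instead is a well-established idea: see Andrews (2003), Vogelsang (2012), Ferman and Pinto (2019), Chernozhukov, Wüthrich and Zhu (2021), and the survey by Alvarez, Ferman and Wüthrich (2026). The closest procedure is that of de Chaisemartin (2026), who ranks the DID estimate among its placebos. These time-series methods do not need normality. However, they are justified either by exchangeability or by a long panel with ergodic or weakly dependent errors. A nonrandomized rank test also needs 19 placebos before it can reject at 5%.

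Recent finite-sample guarantees depend on the strength of the dependence. Barber and Pananjady (2025) bound the coverage loss of conformal intervals by a mixing-type coefficient. Spruk (2026) widens a Gaussian interval according to an assumed bound on serial dependence.

Over all stationary normal errors, Preinerstorfer and Pötscher (2016) show that standard autocorrelation-robust tests typically have size one or no worst-case power. Pötscher and Preinerstorfer (2018) give conditions under which a size-controlling critical value exists, and search for it numerically over covariance matrices. Our contribution is to identify the worst case for one statistic, and to show that it is independence.

The closest result in spirit is the inequality of Bakirov and Székely (2006), on which Ibragimov and Müller (2010) base inference with few clusters. It says that equal variances are least favorable for the $t$-test with independent normal observations. Here the variances are stable and the correlations are arbitrary.

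### 2.3 A discounted placebo test

#### 2.3.1 Exact size

For $q\in(0,1]$, define

$$w_k=\frac{q^{k-1}}{\sum_{i=1}^nq^{i-1}},\qquad \hat\sigma^2=\sum_{k=1}^nw_k\hat\beta_k^2 .$$

This is the exponentially weighted variance estimator familiar from volatility forecasting (J.P. Morgan and Reuters, 1996). The confidence interval is $\hat\beta_0\pm cM\hat\sigma$, and the test rejects values of $\beta$ outside it. With $Z_0,\dots,Z_n$ independent standard normal, let

$$P_0(c)=\Pr\Big(Z_0^2>c^2\sum_{k=1}^nw_kZ_k^2\Big).$$

**Theorem 2.1.** *Suppose that one of the following holds:*

1. *$n=5$ and $q=1/2$;*
2. *$n=10$ and $q=3/4$;*
3. *$0.9\le q<1$ and $q^n\le(1-q)/500$.*

*Let $0<\alpha\le0.05$, and let $c$ solve $P_0(c)=\alpha$. Then, for every $M\ge1$,*

$$\max\ \Pr\big(|\hat\beta_0-\beta|>cM\hat\sigma\big)=\alpha,$$

*where the maximum is over all distributions that satisfy Assumptions 2.1 and 2.2. It is attained at $\Sigma=\operatorname{diag}(M^2,1,\dots,1)$.*

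Case 3 is available for every $n\ge81$. Since older placebos can be dropped, the theorem gives an exact test whenever there are at least five. For the dynamic DID estimator with $M=1$, the maximum is attained when the untreated gap is a random walk.

We do not claim exactness for other pairs $(n,q)$. They are covered by the following bound, from which Theorem 2.1 is derived. Let $a_k=c^2w_k$, let $\rho_k=q^k$ for $k<n$, and let $\rho_n=0$. For $y\in[0,1)$ and $s\ge1$, define

$$F_y(s)=\frac{1-y}{1-y+ys}\prod_{k=1}^n\Big(1+\frac{a_ks}{1-y+\rho_kys}\Big),\qquad \bar F_y(s)=1+s\max_{1\le r\le s}\frac{(F_y(r)-1)_+}{r},$$

$$P_y(c)=\frac1\pi\int_1^\infty\frac{ds}{s\sqrt{(s-1)\bar F_y(s)}} .\tag{1}$$

At $y=0$, this integral equals the probability $P_0(c)$ defined above.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, for every $n\ge1$, $q\in(0,1]$ and $c>0$,*

$$\Pr\big(|\hat\beta_0-\beta|>cM\hat\sigma\big)\le\sup_{0\le y<1}P_y(c).$$

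*If $K=a_n\prod_{k<n}(1+a_k)$ exceeds one, the supremum is at most $(2/\pi)\arcsin(K^{-1/2})$.*

**Table 1: Critical values at the 5% level**

| Placebos $n$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Discount $q$ | 1 | 1 | 1 | 1 | 1/2 | 3/4 |
| $c$, arbitrary correlation | 12.75 | 4.96 | 3.80 | 3.38 | 2.93 | 2.37 |
| Student $t_n$, independence | 12.71 | 4.30 | 3.18 | 2.78 | 2.57 | 2.23 |

*Notes:* The first four values of $c$ use the closed form in Theorem 2.2 and are conservative. The last two solve $P_0(c)=0.05$ by numerical integration. All are rounded up. The proofs do not use these values.

#### 2.3.2 The role of discounting

Serial correlation has two effects. It makes the placebos less informative about the variance, which raises the rejection probability. Under stationarity it also ties $X_0$ to the recent placebos, so that a large estimation error tends to come with a large $\hat\sigma$. Discounting strengthens the second effect. Without discounting, the first can dominate.

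**Proposition 2.1.** *Let $q=M=1$. If $0<c^2<n(2n+1)/(n+2)$, there is a stationary normal MA(1) sequence $X$ with $\Pr(|X_0|>c\hat\sigma)>\Pr(|t_n|>c)$. In particular, the equally weighted test with Student's 5% critical value has size above 5% for every $n\ge5$.*

#### 2.3.3 The linear factor model

Ferman (2022) considers errors $\eta_{jt}=\lambda_t\mu_j+\epsilon_{jt}$, with common shocks $\lambda_t$ of order $N^{-1/2}$ and idiosyncratic shocks that are independent across units. When the common shocks are normal, the estimator is asymptotically normal. Its variance has a common part and an idiosyncratic part, and the CRVE estimates only the latter.

In that setting we need stationarity only for the common part. Let $\hat V$ be the unit-level CRVE of $(\hat\beta_0,\dots,\hat\beta_n)$. Let $\hat M$ be the smallest $M\ge1$ for which the matrix $\hat V$ satisfies Assumption 2.2.

**Corollary 2.1.** *Fix $n$ and let $N\to\infty$. Suppose that $\sqrt N X\to_dN(0,\Sigma_\lambda+\Sigma_\epsilon)$ and $N\hat V\to_p\Sigma_\epsilon$. Here $\Sigma_\lambda$ is any positive semidefinite Toeplitz matrix and $\Sigma_\epsilon$ is any positive definite matrix. If $c$ is a level-$\alpha$ critical value from Theorem 2.1 or 2.2, then*

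$$\lim_{N\to\infty}\Pr\big(|\hat\beta_0-\beta|>c\hat M\hat\sigma\big)\le\alpha .$$

Idiosyncratic shocks and independent heterogeneous effects may therefore have any nonsingular covariance over time.

**Remark 1.** It suffices that Assumptions 2.1 and 2.2 hold conditionally on some unobserved variable. This covers random loadings, random covariances, and multivariate Student errors.

**Remark 2.** With staggered adoption, consider any fixed linear estimator that eliminates both sets of fixed effects and uses only the first $h$ treated periods of each unit. Shifting all its dates back by $h,2h,\dots,nh$ gives placebos to which the same results apply, provided that the panel starts early enough.

## 3 The Cost of Robustness

### 3.1 Length of the intervals

Fix $\alpha\le0.05$, and let $z_\alpha$ be the two-sided normal critical value. The benchmark is the infeasible interval $\hat\beta_0\pm z_\alpha\operatorname{sd}(\hat\beta_0)$.

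**Corollary 3.1.** *Let $M=1$. For every Toeplitz $\Sigma$, the expected length of $\hat\beta_0\pm c\hat\sigma$ is at most $c/z_\alpha$ times the benchmark length. If $n\ge81$, $q$ solves $q^n=(1-q)/500$, and $P_0(c)=\alpha$, then $c/z_\alpha\le1+C\log(n)/n$, where $C$ depends only on $\alpha$.*

The bound is uniform over all correlations. This includes non-ergodic processes, for which $\hat\sigma$ is not consistent.

### 3.2 Choice of the time frame

Longer horizons leave fewer placebos. The resulting loss is not specific to our test.

Consider $\hat\beta_0=g_h-g_0$ with nonrandom effects. We allow any confidence set based on the gaps $g_t$ that moves one for one with the effect at date $h$ and is invariant to the fixed effects and to the effects at other dates. Such a set has the form $\hat\beta_0-A$, where the set $A$ depends on the $T_0$ pre-treatment increments of $g_t$.

Call the set *valid* if its coverage is at least $1-\alpha$ whenever the untreated gap has zero-mean stationary normal increments. Let $\mathbb E_0$ denote expectation when these increments are iid $N(0,1)$, and let $|A|$ be Lebesgue measure. The smallest attainable length relative to the benchmark is

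$$\mathcal R(h,T_0)=\inf_{A\text{ valid}}\frac{\mathbb E_0|A|}{2z_\alpha\sqrt h}.$$

**Proposition 3.1.** *Let $r=h/T_0$. There are constants $C_1,C_2>0$, depending only on $\alpha$, such that*

$$\mathcal R\ge1+C_1\min\{r^2,\sqrt r\}\ \text{ for all } r,\qquad \mathcal R\le1+C_2\,r\log(2/r)\ \text{ for } r\le1 .$$

*The discounted placebo interval achieves the upper bound. Hence $\mathcal R\to1$ if and only if $h/T_0\to0$.*

### 3.3 Neither assumption can simply be dropped

Consider tests that are functions of $X$, evaluated at the hypothesized $\beta$. The associated confidence sets are bounded exactly when, for each value of the placebos, the test rejects for all sufficiently large $|X_0|$.

**Proposition 3.2.** *Every test with bounded confidence sets has size one under Assumption 2.1 alone. It also has size one over the class of bounded, zero-mean, strictly stationary sequences.*

## 4 Recommendations & Concluding Remarks

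When the source of spatial correlation is unknown, applied researchers can report $\hat\beta_0\pm c\hat\sigma$ next to the clustered interval. With five to nine placebos, they can use the latest five with $q=1/2$ and $c=2.93$. With ten or more, they can use the latest ten with $q=3/4$ and $c=2.37$. These choices must be made before looking at the outcomes.

If volatility may have risen, the interval should be widened by the factor $M$. The largest $M$ at which a finding survives is $|\hat\beta_0|/(c\hat\sigma)$. It can be reported like the breakdown values of Rambachan and Roth (2023), who bound deterministic violations of parallel trends by their pre-treatment counterparts.

The guarantee has two main limits. Normality is a substantive assumption when a few common shocks dominate. Also, no valid method in the class of Section 3.2 avoids a loss of precision at horizons comparable to the pre-treatment period. Within these limits, inference in DID needs neither independent clusters nor weak dependence over time.

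## References

Alvarez, L., Ferman, B., and Wüthrich, K. (2026). Inference with few treated units. arXiv:2504.19841.

Andrews, D. W. K. (2003). End-of-sample instability tests. *Econometrica*, 71.

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences*, 139.

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Bertrand, M., Duflo, E., and Mullainathan, S. (2004). How much should we trust differences-in-differences estimates? *Quarterly Journal of Economics*, 119.

Chernozhukov, V., Wüthrich, K., and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. *Journal of the American Statistical Association*, 116.

Conley, T. G. (1999). GMM estimation with cross sectional dependence. *Journal of Econometrics*, 92.

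Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proceedings of IEEE MILCOM*.

de Chaisemartin, C. (2026). Using pre-trends for inference in difference-in-differences. arXiv:2607.21312.

Ferman, B. (2022). Inference in difference-in-differences: How much should we trust in independent clusters? arXiv:1909.01782, version of September 2022.

Ferman, B. and Pinto, C. (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. *Review of Economics and Statistics*, 101.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28.

J.P. Morgan and Reuters (1996). *RiskMetrics: Technical Document*, 4th edition.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Müller, U. K. and Watson, M. W. (2022). Spatial correlation robust inference. *Econometrica*, 90.

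Pötscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. *Journal of Econometrics*, 207.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory*, 32.

Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Review of Economic Studies*, 90.

Spruk, R. (2026). Honest inference for synthetic controls with imperfect fit: Time-split validity and the choice of anchor. arXiv:2610.32383.

Vogelsang, T. J. (2012). Heteroskedasticity, autocorrelation, and spatial correlation robust inference in linear panel models with fixed-effects. *Journal of Econometrics*, 166.

## A Appendix

### A.1 Proof of Theorem 2.2

Craig's (1991) formula states that $\Pr(Z_0^2>x)=\frac2\pi\int_0^{\pi/2}e^{-x/(2\sin^2\vartheta)}d\vartheta$ for $x\ge0$. Substituting $s=1/\sin^2\vartheta$ gives

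$$\Pr(Z_0^2>x)=\frac1\pi\int_1^\infty\frac{e^{-xs/2}}{s\sqrt{s-1}}\,ds.\tag{2}$$

Taking expectations at $x=\sum_k\lambda_kZ_k^2$, with $\lambda_k\ge0$, gives

$$\Pr\Big(Z_0^2>\sum_{k=1}^n\lambda_kZ_k^2\Big)=\frac1\pi\int_1^\infty\frac{ds}{s\sqrt{(s-1)F(s)}},\qquad F(s)=\prod_{k=1}^n(1+\lambda_ks).\tag{3}$$

Representations of this kind are also used by Bakirov and Székely (2006) and Müller and Watson (2022). Since $\bar F_0=F_0=\prod_k(1+a_ks)$, equation (3) shows that the two definitions of $P_0(c)$ agree.

**Step 1: normalization.** We may assume that $\Sigma$ is positive definite. Indeed, adding $\delta I$ preserves Assumption 2.2. The rejection region is open, so its probability under $\Sigma$ is at most the lower limit of its probabilities as $\delta\downarrow0$.

Index coordinates by $0,\dots,n$, let $e_0$ be the first unit vector, and put $A=M^2\operatorname{diag}(0,a_1,\dots,a_n)$. The test rejects when $X'(e_0e_0'-A)X>0$. The matrix $\Sigma^{1/2}(e_0e_0'-A)\Sigma^{1/2}$ has one positive eigenvalue and $n$ negative ones. Rescale $\Sigma$ so that these are $1,-\lambda_1,\dots,-\lambda_n$. This changes neither the rejection probability nor Assumption 2.2. The rejection probability is then (3), and

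$$\det\big(I+s\Sigma(A-e_0e_0')\big)=(1-s)F(s).\tag{4}$$

**Step 2: factorization.** Let $A_k$ be $A$ with the diagonal entries of index at most $k$ set to zero, so that $A_0=A$ and $A_n=0$. Let $v_k(s)$ be the $(k,k)$ entry of $(\Sigma^{-1}+sA_k)^{-1}$. Equivalently,

$$1/v_k(s)=\min\{x'\Sigma^{-1}x+s\,x'A_kx:\ x_k=1\}.\tag{5}$$

Apply the matrix determinant lemma to (4), one diagonal entry at a time, in the order $n,n-1,\dots,0$. This gives

$$(s-1)F(s)=\big(sv_0(s)-1\big)\prod_{k=1}^n\big(1+sM^2a_kv_k(s)\big).\tag{6}$$

In particular, $v_0(1)=1$.

**Step 3: one vector bounds every factor.** Let $f$ attain the minimum in (5) for $k=0$ and $s=1$, and set $y=f'Af$. Then $f_0=1$ and $f'\Sigma^{-1}f=1-y$, so $y\in[0,1)$. Using $x=f$ in (5) gives $v_0(s)\ge1/(1-y+ys)$. Hence, for $s\ge1$,

$$sv_0(s)-1\ge\frac{(s-1)(1-y)}{1-y+ys}.\tag{7}$$

For $k\ge1$ we use a shift of $f$. Recall that minimizing $x'\Sigma^{-1}x$ over the coordinates outside a set $J$ gives $x_J'\Sigma_J^{-1}x_J$, where $\Sigma_J$ is the principal submatrix on $J$. Take $J=\{k,\dots,n\}$ and $L=\{0,\dots,n-k\}$. Set $x_J=f_L$, so that $x_k=1$, and choose the other coordinates optimally. By Assumption 2.2,

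$$x'\Sigma^{-1}x=f_L'\Sigma_J^{-1}f_L\le M^2f_L'\Sigma_L^{-1}f_L\le M^2f'\Sigma^{-1}f=M^2(1-y).$$

Because the weights are geometric,

$$x'A_kx=M^2\sum_{i=1}^{n-k}a_{k+i}f_i^2\le\rho_ky,$$

where the sum is empty for $k=n$. Since $M\ge1$, equation (5) yields

$$M^2v_k(s)\ge\frac1{1-y+\rho_kys}.\tag{8}$$

**Step 4: conclusion.** Equations (6)–(8) give $F(s)\ge F_y(s)$ for $s>1$, and by continuity also for $s=1$. The polynomial $(F(s)-1)/s$ has nonnegative coefficients, so it is nonnegative and nondecreasing. Therefore $F\ge\bar F_y$, and (3) is at most $P_y(c)$.

Finally,

$$F_y(1)=(1-y+a_n)\prod_{k<n}\Big(1+\frac{a_k}{1-y+\rho_ky}\Big)\ge K,$$

so $\bar F_y(s)\ge1+(K-1)s$. By (3), $P_y(c)\le\Pr(Z_0^2>(K-1)Z_1^2)=(2/\pi)\arcsin(K^{-1/2})$. ∎

### A.2 Proof of Theorem 2.1

The matrix $\operatorname{diag}(M^2,1,\dots,1)$ satisfies Assumption 2.2 and gives rejection probability $P_0(c)$. By Theorem 2.2, it remains to show that $P_y(c)\le P_0(c)$ for all $y$. We first give sufficient conditions, and then verify them in the three cases.

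#### A.2.1 Sufficient conditions

Fix reference weights $b_k=b_1q^{k-1}$ with $b_1>0$, and let $\tau_k=1-\rho_k$. For $x\ge1$ and $z\in[0,1)$, define

$$\sigma_k(x)=\frac{\tau_k}{1+xb_k},\qquad d(x)=\sum_{k=1}^n\frac{xb_k}{1+xb_k},\qquad \Lambda(x)=\sum_{k=1}^n\big(\tau_k-\sigma_k(x)\big),$$

$$G(x,z)=\prod_{k=1}^n\frac{1-\sigma_k(x)z}{1-\tau_kz}=\exp\Big\{\sum_{k=1}^n\int_{\sigma_k(x)}^{\tau_k}\frac{z\,d\xi}{1-z\xi}\Big\}.\tag{9}$$

We write $\sigma_k$, $d$, $\Lambda$ and $G(z)$ for the values at $x=1$. Let $\Gamma=\sum_{k=1}^n\tau_kb_k/(1+b_k)^2$.

**Lemma A.1.** *Suppose that $2q^n\le1-q$ and that, for some $b_1>0$ and $\varepsilon\in[0,0.2]$:*

- *(a) $\prod_{k=1}^n(1+1.19\,b_k)\le96$;*
- *(b) $d\ge2$ and $\Gamma\ge\varepsilon+(e^\varepsilon-1)(d+2)$;*
- *(c) $(1-z)^2G(z)\ge e^{-\varepsilon z}$ for $0\le z\le0.9$;*
- *(d) $(1-z)G(z)\ge7$ for $0.9\le z<1$.*

*If $P_0(c)\le0.05$, then $P_y(c)\le P_0(c)$ for all $y\in[0,1)$.*

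**Proof.**

**Step 1: the actual weights exceed the reference weights.** By (2), the function

$$u\mapsto\frac{e^{-z_{0.05}^2u/2}}{0.05\,\pi u\sqrt{u-1}}$$

is the density of a random variable $U>1$. Its mean is $\bar u=2\phi(z_{0.05})/(0.05\,z_{0.05})>1.19$, where $\phi$ is the standard normal density.

The function $B(u)=\sum_k\log(1+b_ku)$ is concave and vanishes at zero. By (a),

$$B(\bar u)/\bar u\le B(1.19)/1.19<3.84<z_{0.05}^2 .$$

By (3) and Jensen's inequality,

$$\Pr\Big(Z_0^2>\sum_kb_kZ_k^2\Big)=0.05\,\mathbb E\,e^{(z_{0.05}^2U-B(U))/2}\ge0.05\,e^{(z_{0.05}^2\bar u-B(\bar u))/2}>0.05 .$$

Hence $a_k=\nu b_k$ for some $\nu>1$. The inequality $\log(1+x)\ge x/(1+x/2)$ also gives $d\le B(1.19)/1.19<4$.

**Step 2: dependence on the scale.** For $u\ge1$, write

$$\Delta=\Lambda(\nu u)-\Lambda,\qquad \ell=d(\nu u)+2,\qquad \zeta=1-1/u .$$

We claim that

$$G(\nu u,z)\ge G(z)e^{z\Delta},\qquad \Delta\ge\zeta\Gamma,\qquad \ell\le d+2+2\Delta .\tag{10}$$

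The first inequality holds because the integrand in (9) is at least $z$. For the other two, let

$$\chi_k=\frac{\nu u-1}{(1+\nu ub_k)(1+b_k)}\ge\frac{\zeta}{(1+b_k)^2}.$$

Then $\Delta=\sum_kb_k\tau_k\chi_k$, which gives the second inequality, and $d(\nu u)-d=\sum_kb_k\chi_k$. Both $\tau_k$ and $\chi_k$ increase in $k$. Moreover, $2q^n\le1-q$ implies

$$\frac{\sum_kb_k\tau_k}{\sum_kb_k}\ge1-\frac{q}{(1+q)(1-q^n)}\ge\frac12 .$$

Chebyshev's sum inequality with weights $b_k$ now gives $\Delta\ge(d(\nu u)-d)/2$, which is the third inequality.

**Step 3: change of variables.** Let $m(u)=[u^2(u-1)F_0(u)]^{-1/2}$, so that $\pi P_0(c)=\int_1^\infty m$. The function $\log(u^2F_0(u))$ is concave with derivative $\ell/u$. Hence, for $v>u\ge1$,

$$m(v)\ge\frac{\exp\{-\ell(v-u)/(2u)\}}{u\sqrt{(v-1)F_0(u)}} .\tag{11}$$

Fix $y\in(0,1)$. Put $u=s/(1-y+ys)$ and $z=yu$. As $s$ ranges over $[1,\infty)$, $u$ ranges over $[1,1/y)$. Direct substitution gives

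$$(1-z)s=u-z,\qquad \frac{ds}s=\frac{du}{u(1-z)},\qquad F_y(s)=(1-z)F_0(u)G(\nu u,z).$$

It follows that

$$\frac{ds}{s\sqrt{(s-1)F_y(s)}}=\frac{m(u)\,du}{(1-z)\sqrt{G(\nu u,z)}} .\tag{12}$$

Let $u_1=\max\{1,0.9/y\}$, and let $s_1$ and $z_1=\max\{y,0.9\}$ be the corresponding values of $s$ and $z$. Let $\bar\varepsilon=e^\varepsilon-1<2/9$ and $\kappa=e^{\varepsilon y}\le1+\bar\varepsilon y$. Define $\tilde u=1+\kappa(u-1)$, with value $\tilde u_1$ at $u_1$.

We show that the integral in (1) over $[1,s_1]$ is at most $\int_1^{\tilde u_1}m$, and that the rest is at most $\int_{\tilde u_1}^\infty m$.

**Step 4: the range $s<s_1$.** Here $z<0.9$. Condition (b) implies $\Gamma\ge5\varepsilon$, so $\Gamma(1-2\bar\varepsilon)\ge\varepsilon$. By (10), (b) and $\zeta\le u-1$,

$$u\Delta-\bar\varepsilon\ell\zeta\ \ge\ \zeta\big[\Gamma(u-2\bar\varepsilon\zeta)-\bar\varepsilon(d+2)\big]\ \ge\ \zeta\big[\varepsilon+\Gamma(1-2\bar\varepsilon)(u-1)\big]\ \ge\ \varepsilon(u-1).$$

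Equivalently, $u(\varepsilon-\Delta)\le\varepsilon-\bar\varepsilon\ell\zeta$. Using (c) and (10), then this inequality, and then (11), we obtain

$$\frac{m(u)}{(1-z)\sqrt{G(\nu u,z)}}\le m(u)\,e^{yu(\varepsilon-\Delta)/2}\le m(u)\,e^{y(\varepsilon-\bar\varepsilon\ell\zeta)/2}\le\kappa\,m(\tilde u).$$

Since $\bar F_y\ge F_y$, integrating over $(1,u_1)$ and using (12) gives the first claim.

**Step 5: the range $s\ge s_1$.** Evaluate $\Delta$ and $\ell$ at $u_1$, and let $G_1=G(\nu u_1,z_1)$. By (d) and (10),

$$(1-z_1)G_1\ge7e^{0.9\Delta},\qquad G_1\ge70e^{0.9\Delta}.\tag{13}$$

Since $F_0(u_1)\ge e^d\ge e^2$, we have $F_y(s_1)>50$. Hence $\bar F_y(s)\ge0.98\,F_y(s_1)s/s_1$ for $s\ge s_1$. Using $\int_{s_1}^\infty s^{-3/2}(s-1)^{-1/2}ds=2(1-\sqrt{1-1/s_1})$, we get

$$\int_{s_1}^\infty\frac{ds}{s\sqrt{(s-1)\bar F_y(s)}}\le\frac{2F_0(u_1)^{-1/2}}{\sqrt{0.98\,G_1}\,\big(\sqrt{u_1-z_1}+\sqrt{u_1-1}\big)} .\tag{14}$$

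The mean excess $\mathbb E[Z_0-t\mid Z_0>t]$ decreases in $t$ and equals $\sqrt{2/\pi}<0.8$ at $t=0$. Therefore $e^{t^2/2}\int_t^\infty e^{-x^2/2}dx\ge1/(t+0.8)$ for $t\ge0$. Apply (11) at $u_1$ and substitute $v-1=u_1x^2/\ell$. This gives

$$\int_{\tilde u_1}^\infty m\ \ge\ \frac{2F_0(u_1)^{-1/2}e^{-E/2}}{0.8\sqrt{\ell u_1}+\ell\sqrt{\kappa(u_1-1)}},\qquad E=\ell(\kappa-1)(1-1/u_1).\tag{15}$$

Since $u_1-z_1\ge u_1(1-z_1)$, the bound in (14) is at most the bound in (15) provided that

$$0.98(1-z_1)G_1\ge0.64\,\ell e^E\qquad\text{and}\qquad0.98\,G_1\ge\kappa\ell^2e^E .\tag{16}$$

Either $u_1=1$ or $y=0.9/u_1$, so $E\le0.9\,\bar\varepsilon\ell/4\le\ell/20$. Also $\ell\le6+2\Delta\le6e^{\Delta/3}$. The right sides in (16) are thus at most $5.2\,e^{0.44\Delta}$ and $60\,e^{0.77\Delta}$. By (13), the left sides are at least $6.86\,e^{0.9\Delta}$ and $68.6\,e^{0.9\Delta}$. This proves the second claim. ∎

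#### A.2.2 Cases 1 and 2

In both cases $2q^n\le1-q$. Let $\Lambda_j=\sum_k(\tau_k^j-\sigma_k^j)$. Table A.1 lists our choices of $b_1$ and $\varepsilon$. The remaining entries are rounded values of sums or products of $n$ rational numbers.

**Table A.1: Constants for Lemma A.1**

| $(n,q)$ | $b_1$ | $\varepsilon$ | $\prod(1+1.19b_k)$ | $d$ | $\Gamma$ | $\Lambda_1$ | $\Lambda_2$ | $G(0.9)$ |
|---|---|---|---|---|---|---|---|---|
| $(5,1/2)$ | 4.1 | 0.14 | 94.3 | 2.525 | 0.835 | 1.871 | 2.182 | 91.7 |
| $(10,3/4)$ | 1.4 | 0.17 | 87.7 | 3.039 | 1.232 | 1.841 | 2.190 | 89.4 |

Condition (a) is immediate. Condition (b) holds because $\varepsilon+(e^\varepsilon-1)(d+2)$ is below $0.83$ in case 1 and below $1.11$ in case 2.

For (c), let $Q(\xi)$ be the number of intervals $(\sigma_k,\tau_k]$ that contain $\xi$. By (9),

$$\Psi(z):=\frac{\log[(1-z)^2G(z)]}{z}=\int_0^1\frac{Q(\xi)-2}{1-z\xi}\,d\xi=\sum_{j\ge1}\frac{\Lambda_j-2}{j}z^{j-1}.$$

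The endpoints are, to three decimals:

- Case 1: $\sigma=(.098,.246,.432,.620,.796)$ and $\tau=(.500,.750,.875,.938,1)$.
- Case 2: $\sigma=(.104,.213,.323,.430,.529,.617,.694,.758,.811,.905)$ and $\tau=(.250,.438,.578,.684,.763,.822,.867,.900,.925,1)$.

Thus $Q\ge2$ on one interval and $Q\le2$ outside it. The interval is $(\sigma_2,\tau_4]$ in case 1 and $(\sigma_3,\tau_8]$ in case 2. So $Q-2$ changes sign at most twice.

The moments of a bounded function on $(0,1)$ change sign no more often than the function does. This is the variation-diminishing property of the kernel $\xi^j$ (Karlin, 1968, Chapter 5). The moments of $Q-2$ are $(\Lambda_j-2)/j$, and one sign change occurs at the start because $\Lambda_1<2<\Lambda_2$. The coefficients of $\Psi'$ therefore change sign at most once, from positive to negative. Dividing by the power of $z$ at which the change occurs shows that the same is true of $\Psi'$ on $(0,1)$. Hence, on $[0,0.9]$,

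$$\Psi\ge\min\{\Psi(0),\Psi(0.9)\}=\min\Big\{\Lambda_1-2,\ \frac{\log(G(0.9)/100)}{0.9}\Big\}\ge-\varepsilon .$$

For (d), use $\tau_n=1$ to write

$$(1-z)G(z)=(1-\sigma_1z)\prod_{k<n}\frac{1-\sigma_{k+1}z}{1-\tau_kz}.$$

Every fraction increases in $z$, since $\sigma_{k+1}<\tau_k$. For $z\ge0.9$, the expression is therefore at least $(1-\sigma_1)G(0.9)/10>7$.

#### A.2.3 Case 3

Clearly $2q^n\le1-q$. Let $r=(1-q)/q\le1/9$, and take $b_1=3.8r$ and $\varepsilon=0.2$. Extend $b_k=b_1q^{k-1}$ to all $k\ge1$. Then

$$\sum_{k\ge1}b_k=3.8(1+r),\qquad \delta:=\sum_{k\ge n}b_k=3.8\,q^{n-2}\le\frac{1-q}{100}\le0.001 .$$

**Condition (a).** Sum the inequality $\log(1+x)\le x-x^2/2+x^3/3$ over $x=1.19b_k$. Using $1+q\le2$ and $1+q+q^2\ge2.71$, we get

$$\frac1{1.19}\sum_{k\ge1}\log(1+1.19b_k)\le3.8(1+r)(1-1.13r+2.52r^2).$$

The right side is convex in $r\ge0$ and is below $3.83$ at $r=0$ and $r=1/9$. Since $3.83<\log(96)/1.19$, condition (a) holds. As in Step 1 of Lemma A.1, it follows that $d<4$.

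**Condition (b).** Summing geometric series gives

$$S:=\sum_{k\ge1}(1-q^k)b_k=\frac{3.8}{q(1+q)}\ge1.9(1+1.47r),$$

$$\bar b:=\frac1S\sum_{k\ge1}(1-q^k)b_k^2=\frac{b_1}{1+q+q^2}\le1.41r .$$

By Jensen's inequality,

$$\Lambda_\infty:=\sum_{k\ge1}\frac{(1-q^k)b_k}{1+b_k}\ge\frac S{1+\bar b}\ge1.9,\qquad \Gamma\ge\frac S{(1+\bar b)^2}-\delta>1.6 .$$

On the other hand, $\varepsilon+(e^\varepsilon-1)(d+2)<1.54$. Also $d\ge(3.8-\delta)/(1+b_1)>2$. So (b) holds.

**Conditions (c) and (d).** Let $G_\infty(z)$ be the product in (9) at $x=1$, taken over all $k\ge1$ with $\tau_k=1-q^k$ throughout. Let $Q_\infty(\xi)$ count the corresponding intervals that contain $\xi\in(0,1)$. The $k$th interval contains $\xi$ exactly when

$$\frac{1-\xi}{1+b_1\xi/q}<q^k\le1-\xi .$$

So $Q_\infty(\xi)$ is the number of integers in a half-open interval of length $\log(1+b_1\xi/q)/\log(1/q)$. This length increases in $\xi$ and equals two at $\xi_*=(1+q)/3.8\le10/19$. Hence $Q_\infty\le2$ below $\xi_*$ and $Q_\infty\ge2$ above it. Since $\int_0^1Q_\infty=\Lambda_\infty$,

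$$\log[(1-z)^2G_\infty(z)]=\int_0^1\frac{z\,(Q_\infty(\xi)-2)}{1-z\xi}\,d\xi\ge\frac{z(\Lambda_\infty-2)}{1-z\xi_*}\ge-\frac{0.1z}{1-10z/19}.$$

Let $H(z)$ be the product of the first $n-1$ factors, which $G$ and $G_\infty$ share. Then $H$ is increasing and $G\ge H$. The $k$th factor of $G_\infty$ is at most $1+b_kz/(1-z)$. Therefore

$$(1-z)^2H(z)\ge\exp\Big\{-\frac{0.1z}{1-10z/19}-\frac{\delta z}{1-z}\Big\}.\tag{17}$$

For $z\le0.9$, the exponent is at least $-(0.19+10\delta)z\ge-0.2z$. This is (c).

For every $z<1$, the right side of (17) is at least $0.8\,e^{-\delta/(1-z)}$. The function $xe^{-\delta x}$ increases on $[10,1/\delta]$. So for $0.9\le z\le1-\delta$,

$$(1-z)G(z)\ge8e^{-10\delta}>7 .$$

For $z>1-\delta$, we use $b_n=(1-q)\delta$ to get

$$(1-z)G(z)=(1-\sigma_nz)H(z)\ge\frac{b_n}{1+b_n}H(1-\delta)\ge\frac{0.8\,e^{-1}(1-q)}{(1+b_n)\delta}>7 .$$

This is (d), and Theorem 2.1 follows. ∎

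### A.3 Proofs of the remaining results

#### A.3.1 Proof of Proposition 2.1

Let $\Sigma$ have unit diagonal, entries $\varrho$ next to the diagonal, and zeros elsewhere, with $|\varrho|<1/2$. Write $a=c^2/n$, $p=as/(1+as)$ and $p_1=a/(1+a)$.

The determinant on the left of (4) is tridiagonal, and depends on $\varrho$ only through $\varrho^2$. Up to terms of order $\varrho^4$, it equals

$$(1+as)^n\big[1-s+\varrho^2\{sp-(n-1)(1-s)p^2\}\big].$$

Its positive root is $s_0=1+\varrho^2p_1+O(\varrho^4)$. The polynomial $F$ in (3) is obtained by evaluating the determinant at $s_0s$ and dividing by $1-s$. Its coefficients are positive and smooth in $\varrho^2$, so we may differentiate (3) under the integral. Using $s(p-p_1)/(s-1)=p(1-p_1)$, we find

$$\frac{\partial\log F}{\partial\varrho^2}\Big|_{\varrho=0}=p\,\big[1-(n+1)(1-p_1)+(n-1)(1-p)\big].$$

The derivative of (3) is thus a negative multiple of the mean of the bracket under the density proportional to $(s-1)^{-1/2}(1+as)^{-n/2-1}$. A beta integral shows that $1-p$ has mean $(1-p_1)(n+1)/(n+2)$ under this density. The bracket therefore has mean

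$$1-\frac{3(n+1)}{(n+2)(1+a)},$$

which is negative when $a<(2n+1)/(n+2)$. A small $\varrho\ne0$ then raises the rejection probability above its value $\Pr(|t_n|>c)$ at $\varrho=0$.

For $n\ge5$, the squared 5% Student critical value is at most $6.61$, while $n(2n+1)/(n+2)\ge55/7$. ∎

#### A.3.2 Proof of Corollary 2.1

The smallest admissible $M$ is a continuous, scale-invariant function of a positive definite matrix. So $\hat M$ converges in probability to its value $M_\epsilon$ at $\Sigma_\epsilon$. Both $\Sigma_\lambda$ and $\Sigma_\epsilon$ satisfy Assumption 2.2 with $M_\epsilon$, and hence so does their sum. The sum is positive definite, so the boundary of the limiting rejection region has probability zero. The rejection probability therefore converges to that of the limiting normal model, which is at most $\alpha$. ∎

#### A.3.3 Proof of Corollary 3.1

If $\Sigma$ is Toeplitz, then $\mathbb E\hat\sigma\le(\mathbb E\hat\sigma^2)^{1/2}=\operatorname{sd}(\hat\beta_0)$. This gives the first claim.

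For $n\ge81$, the equation $q^n=(1-q)/500$ has a unique root in $(0,1)$, and it is at least $0.9$. From $(1-q)/500\le e^{-n(1-q)}$ we get $1-q\le\log(500n)/n$. Hence $w_1=O(\log(n)/n)$.

The variable $W=\sum_kw_kZ_k^2$ has mean one and variance at most $2w_1$. The function $x\mapsto\Pr(Z_0^2>x)$ is bounded, and is smooth with negative derivative near $z_\alpha^2$. A second-order expansion around $W=1$ gives

$$P_0(c')=\Pr(|Z_0|>c')+O(w_1),$$

uniformly for $c'$ near $z_\alpha$. Therefore $c\le z_\alpha+O(w_1)$. ∎

#### A.3.4 Proof of Proposition 3.1

For $r\le1$, there are $n=\lfloor1/r\rfloor\ge1/(2r)$ placebos. The upper bound follows from Corollary 3.1, using the finite critical values of Theorem 2.2 when $n\le80$.

For the lower bound, fix $v\in(0,1/2]$. Consider iid $N(0,1)$ increments plus a common independent drift distributed as $N(0,v/T_0)$. These increments are zero-mean, stationary and normal. Let $L$ be the likelihood ratio of the pre-treatment increments under this law relative to the law with no drift. Then

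$$\mathbb E_0(L-1)^2=(1-v^2)^{-1/2}-1\le v^2 .$$

Under the law with drift, and given the pre-treatment increments, $\hat\beta_0-\beta$ is normal with variance $s^2=h(1+rv/(1+v))$.

Let $W=|A|/(2s)$, and let $\Phi$ be the standard normal distribution function. Among sets of a given measure, a centered interval has the largest normal probability. Validity therefore implies $\mathbb E_0[L(2\Phi(-W)-\alpha)]\le0$. Hence $\mathbb E_0W\ge\mathbb E_0\psi(L)$, where

$$\psi(l)=\inf_{w\ge0}\Big\{w+l\,\frac{2\Phi(-w)-\alpha}{2\phi(z_\alpha)}\Big\}.$$

The objective is convex in $w$. For $l$ near one, its minimizer solves $l\phi(w)=\phi(z_\alpha)$. So $\psi$ is smooth near one, with $\psi(1)=z_\alpha$ and $\psi'(1)=0$. Also $\psi(l)\ge-l\alpha/(2\phi(z_\alpha))$ for all $l\ge0$. It follows that $\psi(l)\ge z_\alpha(1-C(l-1)^2)$ for all $l\ge0$, with $C$ depending only on $\alpha$. Therefore

$$\mathcal R\ge(1-Cv^2)\sqrt{1+rv/(1+v)} .$$

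Take $v=v_0\min\{r,1\}$ for a sufficiently small constant $v_0$. For $r\le1$, the right side exceeds one by at least a constant multiple of $r^2$. For $r\ge1$, the excess is positive, increasing, and of order $\sqrt r$ as $r\to\infty$. ∎

#### A.3.5 Proof of Proposition 3.2

For the first claim, let the placebos be independent standard normal, and let $X_0$ be independent of them with variance tending to infinity. The rejection probability tends to one by dominated convergence.

For the second, fix $J>n$ and set $x_1=\dots=x_n=0$. For $t=n+1,\dots,J$, choose $x_t$ so large that the test rejects at both $(x_t,x_{t-1},\dots,x_{t-n})$ and its negative. Extend the sequence periodically, shift it by a uniformly distributed phase, and multiply it by an independent fair random sign. The resulting process is bounded, has mean zero and is strictly stationary. Its rejection probability is at least $1-n/J$, which tends to one as $J\to\infty$. ∎
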